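\documentclass[11pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage[left=1.25in,right=1.25in,top=1in,bottom=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem,microtype}
\usepackage[numbers,sort&compress]{natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\Prb}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\arsinh}{arsinh}
\allowdisplaybreaks[1]
\title{\bfseries\Large Limits of Observer Audits for Context Pruning:\\
A Phase Transition at Logit Radius $\pi/2$}
\author{Claude}
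\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\begin{abstract}
A context-pruning decision can be audited by averaging the discarded attention mass of $m$ observer rows. Independent observers, as used in EntroPrefill, give error of order $m^{-1/2}$. We study how far this rate can be improved by choosing and weighting the observers jointly, using their query vectors but not the keys. Uniformly over head dimension and context length, the answer changes at a sharp value of the logit radius $B$. For $B<\pi/2$, the optimal error is $\Theta_B(1/m)$. For every $B>\pi/2$, an example with two keys forces polynomially larger error. Our upper and lower exponents are explicit. Just above the threshold, both are $1-(1+o(1))\varepsilon/\ln(1/\varepsilon)$, where $\varepsilon=\ln(2B/\pi)$. For large $B$, both lie between $1/2+1.18/B$ and $1/2+1.40/B$. The square-root rate can therefore always be beaten, but only by $\Theta(1/B)$ in the exponent. One additional number per row, its softmax normalizer, removes the transition: $\Theta(e^B/b)$ rows are then necessary and sufficient to audit all removal sets simultaneously to accuracy $b$. These are worst-case results on the number of rows evaluated; no running-time or empirical claim is made.
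\end{abstract}

\section{Introduction \& Related Work}

Attention-guided pruning judges a long context from a few attention rows. SnapKV reads a window of queries at the end of the prompt \citep{li2024}. EntroPrefill adds a statistical check: it draws $m$ observers independently and uses Hoeffding's inequality to bound the mean attention mass on the removed tokens \citep[Theorem~5.1]{entro}. The resulting width is of order $m^{-1/2}$. That paper notes that the width may exceed the pruning tolerance, and that the guarantee is lost if the audit is used to revise the removal set. Its proof uses only that a discarded mass lies in $[0,1]$. Since that mass is an analytic function of a known query vector, a better choice of observers might be expected to do much better.

Most existing theory compresses the other axis of the attention matrix. Discrepancy methods select key--value pairs that preserve attention outputs \citep{kochetkova2025,liberty2026,cohen2026}. Chen et al.\ analyze key sampling through a bound on total sensitivity \citep{chen2026}, and Xie and Alanwar derive error certificates from randomized eviction \citep{xie2026}. When keys are selected, the numerator and denominator of softmax are separate sums over the selected objects. When observers are selected, each summand has its own denominator. This difference is the source of our lower bound.

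The closest upper bounds concern functions of one inner product. Karnin and Liberty obtain error $O(\sqrt d/m)$ uniformly over such functions, including the sigmoid, by summing a convergent Taylor series \citep{karnin2019}. Shalev-Shwartz, Shamir, and Sridharan approximate steeper sigmoids in a kernel space \citep{sss2011}. A sigmoid is attention with two keys, whereas we need constants independent of the number of keys. Sao observes that complex zeros of the partition function limit the Taylor radius of softmax to as little as $\pi$ divided by the logit spread, and applies this to step sizes \citep{sao2026}. In our normalization that radius is $\pi/2$. Divergence of a series, however, only limits one method of proof. We are not aware of an earlier result showing that the optimal dimension-free averaging rate changes at this radius, even for two keys.

The contribution has four parts. First, we construct audits that beat the square-root rate at every logit radius, with no dependence on dimension or context length. Second, we prove a lower bound for all weighted audits chosen without the keys, even when they need only succeed with probability $1/2$. Third, the two bounds locate the transition exactly and agree to first order just above it. Fourth, we determine the optimal size of a reusable audit when row normalizers are available. Several ingredients are established. Observer halving follows kernel thinning and the Gram--Schmidt walk \citep{dwivedi2024,carrell2025,bansal2019}. The plane-wave estimate adapts an entanglement-rate calculation \citep{childs2003} to Schatten norms. The treatment of the denominator combines Maurey's sampling argument with the splitting in Newman's proof of Wiener's lemma \citep{newman1975}. The lower bound uses restricted invertibility \citep{spielman2012}.

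\section{Problem Formulation}

\subsection{Observers and logit radius}

Fix one layer and one query head. A \emph{population} consists of a finite observer set $\mathcal U$, a probability vector $\nu$ on $\mathcal U$, queries $q_u\in\R^d$, and visible prefix lengths $T_u\ge1$. The positions $\mathcal D=\{1,\ldots,\min_uT_u\}$ are visible to all observers. We assume $\max_uT_u\le2\min_uT_u$, which holds when the observers lie in the second half of a causal prompt.

An \emph{instance} consists of keys $k_j\in\R^d$ and a removal set $E\subseteq\mathcal D$. After absorbing the temperature and positional rotations into the vectors, assume
\begin{equation}
 \norm{q_u}\le B,\qquad \norm{k_j}\le1.
\end{equation}
We call $B>0$ the \emph{logit radius}. Attention and mean discarded mass are
\begin{equation}
 Z_u=\sum_{j\le T_u}e^{q_u\cdot k_j},\qquad
 A_u(E)=\frac1{Z_u}\sum_{j\in E}e^{q_u\cdot k_j},\qquad
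 \eta(E)=\sum_u\nu_uA_u(E).
\end{equation}

\subsection{Audits, accuracy, and norms}

An \emph{$m$-row audit} is a random vector $w\in\R^{\mathcal U}$ with at most $m$ nonzero entries. It reports $\widehat\eta(E)=\sum_uw_uA_u(E)$. The weights may be negative and need not sum to one. The audit is \emph{key-blind} if the law of $w$ depends only on the population, $B$, and $m$. This class includes independent sampling, fixed windows, stratification, and clustering of the queries. Its optimal accuracy is
\begin{equation}
 R_m(B)=\sup_{\text{populations}}\ \inf_{\text{key-blind }w}\
 \inf\Bigl\{b:\sup_{\text{instances}}
 \Prb\bigl(|\widehat\eta(E)-\eta(E)|>b\bigr)\le\tfrac12\Bigr\}.
\end{equation}
The outer supremum covers all dimensions, population sizes, and context lengths. Independent sampling gives $R_m(B)=O(m^{-1/2})$. Our upper bounds will have Gaussian tails. We call $X$ \emph{$\sigma$-subgaussian} if $\E e^{tX}\le e^{\sigma^2t^2/2}$ for all real $t$.

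Unsubscripted norms are Euclidean or spectral, and $\norm{\cdot}_{S_p}$ is the Schatten norm. For a real or complex matrix $F$, let $\gamma_2(F)$ be the least $L$ such that $F_{uj}=\langle\Phi_u,h_j\rangle$ for Hilbert-space vectors with $\norm{\Phi_u}\le1$ and $\norm{h_j}\le L$. Real vectors suffice when $F$ is real. This norm dominates every entry, is submultiplicative under entrywise products, and does not increase when rows are set to zero. It satisfies
\begin{equation}
 \gamma_2(F)=\max_{\norm v=\norm{v'}=1}\norm{\diag(v)F\diag(v')}_{S_1};
 \label{eq:duality}
\end{equation}
see \citep{pisier2001,lee2008}. We also use the feature map $\varphi(x)=\bigoplus_{r\ge0}x^{\otimes r}/\sqrt{r!}$, for which $\langle\varphi(x),\varphi(y)\rangle=e^{x\cdot y}$. In particular,
\begin{equation}
 e^{q\cdot k}=\langle\varphi(q/\sqrt B),\varphi(\sqrt B\,k)\rangle,
 \label{eq:features}
\end{equation}
and both vectors have norm at most $e^{B/2}$ when $\norm q\le B$ and $\norm k\le1$.

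\section{Balanced Observer Selection}

\subsection{From a factorization to an audit}

Call a real matrix $\Gamma$ \emph{admissible} if it is positive semidefinite with diagonal entries at most one. A vector $f$ has \emph{cost at most $L$} under $\Gamma$ if $ff^\top\preceq L^2\Gamma$. If $\Gamma$ is the Gram matrix of vectors $\Phi_u$, this is equivalent to $f_u=\langle\Phi_u,h\rangle$ for some $h$ with $\norm h\le L$.

We use the following theorem of Bansal, Dadush, Garg, and Lovett \citep{bansal2019}. Given vectors $v_i$ of norm at most one, the Gram--Schmidt walk returns random signs $x_i$ such that $\sum_ix_i\langle v_i,h\rangle$ is $\sqrt{40}\norm h$-subgaussian for every $h$.

\medskip
\noindent\textbf{Algorithm 1: Balanced observer audit}
\begin{enumerate}[leftmargin=1.5em,itemsep=1pt,topsep=4pt]
\item Fix a rule assigning an admissible $n\times n$ matrix to each list of $n$ observers. Lists may contain repetitions.
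\item Draw $n_0$ observers independently from $\nu$, where $n_0\ge m^2$ and $n_0/m$ is a power of two.
\item Let $\Phi_1,\ldots,\Phi_n$ be Gram vectors for the current list. Run the walk on the vectors $(\Phi_{2i-1}-\Phi_{2i})/2$. Keep entry $2i-1$ if $x_i=1$, and entry $2i$ otherwise.
\item Perform Step 3 as long as more than $m$ entries remain. Give each final entry weight $1/m$.
\end{enumerate}

\begin{lemma}[Halving error]
\label{lem:halving}
Let $\alpha\in[1/2,1]$ and $f:\mathcal U\to\R$. Suppose that, for every $n$, the restriction of $f$ to each list of length $n$ has cost at most $Ln^{1-\alpha}$ under the assigned matrix. Then $\sum_u(w_u-\nu_u)f(u)$ is $13Lm^{-\alpha}$-subgaussian.
\end{lemma}
\begin{proof}
Lists of length one give $|f|\le L$. By Hoeffding's lemma, the error after Step 2 is $L/m$-subgaussian. Halving a list of length $n$ changes its mean by
\[
 \frac2n\sum_ix_i\Bigl\langle\frac{\Phi_{2i-1}-\Phi_{2i}}2,h\Bigr\rangle,
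 \qquad \norm h\le Ln^{1-\alpha}.
\]
Conditionally on the list, its squared subgaussian parameter is at most $160L^2n^{-2\alpha}$. Squared parameters add under successive conditioning. Summing over $n=2m,4m,\ldots$ and including Step 2 gives at most $161L^2m^{-2\alpha}$.
\end{proof}

\subsection{Factorization of plane waves}

For $\alpha\in(1/2,1]$, define
\begin{equation}
 \kappa(\alpha)=\sup_{y>0}\frac{\sinh((2\alpha-1)y)}{\cosh y}.
\end{equation}
Then $\kappa(1)=1$, and convexity of $\sinh$ on $[0,\infty)$ gives $\kappa(\alpha)\le2\alpha-1$.

\begin{lemma}[Plane-wave bound]
\label{lem:wave}
Let $x_1,\ldots,x_n$ and finitely many $y_j$ lie in the unit ball of $\R^d$. For $\lambda\ge0$,
\[
 \gamma_2\bigl((e^{i\lambda x_u\cdot y_j})_{u,j}\bigr)\le n^{1-\alpha}e^{\kappa(\alpha)\lambda}.
\]
\end{lemma}
\begin{proof}
For $\alpha=1$, expand the exponential and use submultiplicativity. Otherwise put $p=1/\alpha\in(1,2)$ and $\kappa=\kappa(\alpha)$. Substituting $(s/s')^p=e^{2y}$ shows that
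\begin{equation}
 |s^{p-1}s'-s'^{\,p-1}s|\le\kappa(s^p+s'^{\,p})\qquad(s,s'\ge0).
 \label{eq:two-level}
\end{equation}
For unit vectors $v,v'$, let $\psi(t)_{uj}=v_ue^{itx_u\cdot y_j}v'_j$, padded with zeros to be square. Then $\psi'=i\sum_lX_l\psi Y_l$, where the real diagonal matrices $X_l$ and $Y_l$ contain the $l$th coordinates of the $x_u$ and $y_j$. They satisfy $\sum_lX_l^2\preceq I$ and $\sum_lY_l^2\preceq I$.

At a fixed $t$, take a singular value decomposition $\psi=U\diag(s)V^*$ and set
\[
 C_{ab}=\sum_l(U^*X_lU)_{ab}(V^*Y_lV)_{ba}.
\]
Then $C_{ba}=\overline{C_{ab}}$, and Cauchy--Schwarz gives $\sum_b|C_{ab}|\le1$. Since $p>1$, the function $\norm{\cdot}_{S_p}^p$ is differentiable with gradient $pU\diag(s^{p-1})V^*$. By~\eqref{eq:two-level},
\begin{align*}
 \frac1p\frac{d}{dt}\norm\psi_{S_p}^p
 &=\operatorname{Re}\Bigl(i\sum_{a,b}s_a^{p-1}s_bC_{ab}\Bigr)
 =-\sum_{a<b}(s_a^{p-1}s_b-s_b^{p-1}s_a)\operatorname{Im}C_{ab}\\
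 &\le\kappa\sum_{a<b}(s_a^p+s_b^p)|C_{ab}|\le\kappa\norm\psi_{S_p}^p.
\end{align*}
As $\norm{\psi(0)}_{S_p}=1$, we obtain $\norm{\psi(\lambda)}_{S_p}\le e^{\kappa\lambda}$. The rank is at most $n$, so H\"older's inequality gives $\norm{\psi(\lambda)}_{S_1}\le n^{1-\alpha}e^{\kappa\lambda}$. Apply~\eqref{eq:duality}.
\end{proof}

\subsection{An unknown denominator with arbitrarily many keys}

A Fourier expansion in all the logits would have constants that grow with context length. We expand in a bounded sample of them and treat the remainder as a perturbation.

\begin{theorem}[Factorization of discarded mass]
\label{thm:gamma}
Let $\alpha\in(1/2,1]$ satisfy $B\kappa(\alpha)<\pi/2$. There is a constant $K=K(B,\alpha)$ with the following property. For any list of $n$ observers and any finite family of instances, the matrix $F$ of values $A_u(E)$, with one column per instance, satisfies $\gamma_2(F)\le Kn^{1-\alpha}$.
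\end{theorem}
\begin{proof}
Write $\kappa=\kappa(\alpha)$, choose $c\in(B\kappa,\pi/2)$, and put $N=\lceil16e^{4B}/\cos^2c\rceil$. Divide the rows into at most $\sqrt N+1$ groups such that $T_0\le T_u\le T_0+T_0/\sqrt N$ within each group, where $T_0$ is the shortest prefix in the group. By the triangle inequality it suffices to treat one group. Products and functions of matrices in this proof are entrywise.

Write $F=P/Q$, where $P=T_0^{-1}\sum_{j\in E}e^{q_u\cdot k_j}$ and $Q=Z_u/T_0$. Since $|E|\le T_0$, equation~\eqref{eq:features} gives $\gamma_2(P)\le e^B$.

For each column, choose keys $k'_1,\ldots,k'_N$ from its first $T_0$ keys, with repetition, such that
\[
 \Bigl\lVert\frac1N\sum_{l\le N}\varphi(\sqrt B\,k'_l)-\frac1{T_0}\sum_{j\le T_0}\varphi(\sqrt B\,k_j)\Bigr\rVert^2\le\frac{e^B}N.
\]
Such keys exist because an independent uniform sample satisfies this bound in expectation. Let $z_l$ be the matrix of logits $q_u\cdot k'_l$, and put
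\[
 \bar z=\frac1N\sum_lz_l,\qquad Q_0=\frac1N\sum_le^{z_l},\qquad Q_1=Q-Q_0.
\]
The sampling error contributes at most $e^B/\sqrt N$ to $\gamma_2(Q_1)$. There are at most $T_0/\sqrt N$ visible positions beyond $T_0$, and each contributes at most $e^B/T_0$. Hence
\begin{equation}
 \gamma_2(Q_1)\le2e^B/\sqrt N\le\tfrac12e^{-B}\cos c.
 \label{eq:small}
\end{equation}
Every entry of $Q_0$ is at least $e^{-B}$, so
\begin{equation}
 F=\sum_{s\ge1}P(-Q_1)^{s-1}Q_0^{-s}.
 \label{eq:neumann}
\end{equation}

Now regard $\bar z$ and $Q_0$ as functions of $z\in\mathbb C^N$, and define
\[
 \Psi_s(z)=\Bigl(\frac{e^{\bar z}}{Q_0(z)}\Bigr)^s\prod_{l\le N}\sech z_l.
\]
This function is holomorphic where all $|\operatorname{Im}z_l|<\pi/2$. For $z=x+iy$ with $\norm y_\infty\le c$, the arithmetic--geometric mean inequality gives $\operatorname{Re}Q_0(z)\ge|e^{\bar z}|\cos c$. Also $|\cosh z_l|\ge\cosh x_l\cos c$. Thus
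\[
 |\Psi_s(x+iy)|\le(\cos c)^{-s-N}\prod_l\sech x_l.
\]
In $\widehat\Psi_s(\xi)=(2\pi)^{-N}\int\Psi_s(x)e^{-i\xi\cdot x}\,dx$, shift coordinate $l$ to imaginary part $-c\operatorname{sign}\xi_l$. Since $\int_\R\sech=\pi$,
\[
 |\widehat\Psi_s(\xi)|\le2^{-N}(\cos c)^{-s-N}e^{-c\norm\xi_1}.
\]
At the logit matrices, $\xi\cdot z=q_u\cdot\sum_l\xi_lk'_l$, and $\norm{\sum_l\xi_lk'_l}\le\norm\xi_1$ in every column. Lemma~\ref{lem:wave} gives $\gamma_2(e^{i\xi\cdot z})\le n^{1-\alpha}e^{B\kappa\norm\xi_1}$. By Fourier inversion,
\[
 \gamma_2(\Psi_s(z))\le n^{1-\alpha}(\cos c)^{-s-N}(c-B\kappa)^{-N}.
\]
Finally, $Q_0^{-s}=\Psi_s(z)(e^{-\bar z})^s\prod_l\cosh z_l$. Each of $e^{-\bar z}$ and $\cosh z_l$ has $\gamma_2$ norm at most $e^B$. With~\eqref{eq:small}, term $s$ of~\eqref{eq:neumann} therefore has norm at most
\[
 2^{1-s}e^B\Bigl(\frac{e^B}{\cos c}\Bigr)^{N+1}(c-B\kappa)^{-N}n^{1-\alpha}.
\]
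Summing over $s$ proves the theorem.
\end{proof}

\begin{corollary}[Key-blind audit]
\label{cor:upper}
Under the hypothesis of Theorem~\ref{thm:gamma}, every population has a key-blind $m$-row audit whose error on each instance is $13Km^{-\alpha}$-subgaussian.
\end{corollary}
\begin{proof}
Fix a list of length $n$. The admissible matrices form a compact set. For each instance, requiring cost at most $Kn^{1-\alpha}$ defines a closed subset. Any finitely many of these subsets intersect by Theorem~\ref{thm:gamma}, so all of them do. Assign a matrix from the intersection to the list, and apply Lemma~\ref{lem:halving}.
\end{proof}

Suppose that $J$ layers and $H_Q$ heads are monitored, with a separate audit for each pair. A union bound replaces the width in \citep[Theorem~5.1]{entro} by $13Km^{-\alpha}\sqrt{2\ln(JH_Q/\delta)}$. As in that theorem, the layer may be chosen after the audit, while the candidate sets must be independent of the audit randomness.

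\section{A Two-Key Lower Bound}

For unit vectors $x,k\in\R^d$, consider the query $Bx$ and the keys $k,-k$, with the first key removed. The discarded mass is
\begin{equation}
 \tfrac12+\tfrac12\tanh(B\,x\cdot k).
 \label{eq:two-key}
\end{equation}
We show that $m$ rows cannot resolve a spherical-harmonic component of this function once the dimension of that component exceeds $64m$.

Let $d\ge4$, and let $t$ be one coordinate of a uniform point on the unit sphere. Let $p_0,p_1,\ldots$ be the orthonormal polynomials for the law of $t$, with positive leading coefficients, and set
\[
 c_r=\E[p_r(t)\tanh(Bt)].
\]
We use two standard facts \citep{dai2013}. The spherical harmonics of degree $r$ have dimension $D_r\ge\binom{r+d-2}r$. If $Y(x)\in\R^{D_r}$ lists an orthonormal basis of them, then $Y(x)\cdot Y(k)=\sqrt{D_r}\,p_r(x\cdot k)$.

\begin{lemma}[Well-conditioned selection]
\label{lem:select}
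If a bounded random vector $X\in\R^n$ satisfies $\E XX^\top\succeq I$, then there are $\lfloor n/4\rfloor$ vectors $X_i$ in its range such that $\norm{\sum_iv_iX_i}^2\ge(n/8)\norm v^2$ for all $v$.
\end{lemma}
\begin{proof}
We use this case of the Spielman--Srivastava theorem \citep{spielman2012}: if $\sum_{i\le M}y_iy_i^\top=I_n$, then some $\lfloor n/4\rfloor$ of the $y_i$ have Gram matrix at least $\frac n{4M}I$. By the law of large numbers, there is a sample with $S=M^{-1}\sum_iX_iX_i^\top\succeq I/2$. Apply the theorem to $y_i=(MS)^{-1/2}X_i$, and multiply the selected vectors by $(MS)^{1/2}$.
\end{proof}

\begin{theorem}[Harmonic obstruction]
\label{thm:lower}
Let $r\ge1$, $c_r\ne0$, and $D_r\ge64m$. There are a population of $16m$ observers in $\R^d$ and $4m$ two-key instances such that every $w$ with at most $m$ nonzero entries has error greater than
\[
 b=2^{-50}|c_r|/\sqrt m
\]
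on more than half of the instances. Consequently $R_m(B)\ge b$.
\end{theorem}
\begin{proof}
We choose the queries, the instances, and $\nu$ in that order. Put $n=16m$. Lemma~\ref{lem:select}, applied to $Y$ at a uniform point, gives $x_1,\ldots,x_n$ with $\norm{\sum_uv_uY(x_u)}^2\ge D_r\norm v^2/8$. Set $q_u=Bx_u$ and $T_u=2$.

Let $f(k)\in\R^n$ list the masses~\eqref{eq:two-key}. The degree-$r$ component of $k\mapsto v\cdot f(k)$ is $\frac{c_r}{2\sqrt{D_r}}\sum_uv_uY(x_u)\cdot Y(k)$. For uniform $k$, Bessel's inequality gives
\[
 \E(v\cdot f(k))^2\ge c_r^2\norm v^2/32.
\]
A second application of Lemma~\ref{lem:select} gives $k_1,\ldots,k_{4m}$ such that the matrix $F$ with columns $f(k_i)$ satisfies
\begin{equation}
 \norm{Fv}\ge\sigma\norm v\quad(v\in\R^{4m}),\qquad \sigma=|c_r|\sqrt n/16.
 \label{eq:singular}
\end{equation}

Let $S$ be a set of $2m$ columns and $W$ a set of $m$ rows. The span of those columns contains an $m$-dimensional subspace of vectors vanishing on $W$. Fix one, and let $\Pi_{S,W}$ be the orthogonal projection onto it. There are at most $2^{20m}$ pairs $(S,W)$.

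For any orthogonal projection $\Pi$ of rank $m$, the set $\{\norm{\Pi x}\le\tau\}$ occupies at most a fraction $2^{n/2}\tau^m$ of the unit ball of $\R^n$. Indeed, the product of the unit balls of $\R^m$ and $\R^{n-m}$ lies in a ball of radius $\sqrt2$. For $\tau=2^{-45}$, the union over $(S,W)$ occupies at most $2^{-17m}$ of the ball, whereas the positive orthant occupies $2^{-16m}$. Choose a positive $x$ in the ball outside this union, and put $\nu=x/\norm x_1$. Then
\[
 \norm{\Pi_{S,W}\nu}>\tau/\sqrt n\qquad\text{for all }S,W.
\]

Let $w$ be supported in $W$, and let $F_S$ be the submatrix with columns $S$. By~\eqref{eq:singular}, each unit vector $e$ in the range of $\Pi_{S,W}$ equals $F_Sv$ with $\norm v\le1/\sigma$. It also satisfies $e\cdot w=0$. Thus $e\cdot\nu=v\cdot F_S^\top(\nu-w)$, and maximizing over $e$ gives
\[
 \norm{F_S^\top(\nu-w)}>\sigma\tau/\sqrt n=2^{-49}|c_r|.
\]
The entries of this vector are the errors on the instances in $S$. Every set of $2m$ instances therefore contains one with error greater than $b$, which proves the first claim. Averaging over the law of a key-blind audit gives an instance on which its error exceeds $b$ with probability greater than $1/2$.
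\end{proof}

The example can be placed in a strictly causal prompt. Use one document chunk with $M$ copies of $k$ and one with $M$ copies of $-k$, followed by the $n$ observers with zero keys. Each entry of $F$ changes by at most $n/(2M)$. For $M\ge\max\{n,n^2/\sigma\}$, inequality~\eqref{eq:singular} persists with $\sigma/2$, and the conclusion holds with $b/2$.

It remains to compare the decay of $c_r$ with the growth of $D_r$. Define
\begin{equation}
 a=\frac\pi{2B},\qquad \ell(y)=\arsinh(a\cosh y),\qquad y_s=\tfrac12\ln(1+1/s).
\end{equation}
Appendix~\ref{app:coeff} proves the following estimate.

\begin{lemma}[Spherical coefficients]
\label{lem:coeff}
There is a constant $C_B$ such that, for every $d\ge4$ and every odd $r$,
\[
 \ln|c_r|\ge-(d-3)\int_0^{r/(d-3)}\ell(y_s)\,ds-C_B\ln d.
\]
\end{lemma}

\section{The Phase Transition}

Both sides of the analysis lead to the ratio $\ell(y)/(2y)$. The audit is governed by its minimum, and the example by a weighted average. For $B>\pi/2$, put
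\begin{equation}
 \alpha_-(B)=\frac12+\inf_{y>0}\frac{\ell(y)}{2y},\qquad
 \alpha_+(B)=\frac12+\inf_{\beta>0}\frac{\int_0^\beta\ell(y_s)\,ds}{\int_0^\beta2y_s\,ds}.
\end{equation}

\begin{theorem}[Accuracy of key-blind audits]
\label{thm:main}
In \textup{(i)} and \textup{(ii)}, $B$ is fixed and $m\to\infty$.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=2.2em,itemsep=2pt]
\item If $B<\pi/2$, then $R_m(B)=\Theta_B(1/m)$. At the threshold, $R_m(\pi/2)=m^{-1+o(1)}$.
\item If $B>\pi/2$, then $1/2<\alpha_-\le\alpha_+<1$ and
\[
 m^{-\alpha_+-o(1)}\le R_m(B)\le m^{-\alpha_-+o(1)}.
\]
Each exponent greater than $\alpha_+$ is already excluded by two-key instances in dimension $O(\ln m)$.
\item As $\varepsilon=\ln(2B/\pi)\downarrow0$,
\[
 1-\alpha_\pm=(1+o(1))\frac{\varepsilon}{\ln(1/\varepsilon)}.
\]
Moreover, $\alpha_+\le\frac12+\frac{1.40}B$ for every $B>\pi/2$, and $\alpha_-\ge\frac12+\frac{1.18}B$ for all sufficiently large $B$.
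\end{enumerate}
\end{theorem}
\begin{proof}
A $\sigma$-subgaussian variable exceeds $2\sigma$ in absolute value with probability less than $1/2$. Corollary~\ref{cor:upper} therefore gives $R_m(B)\le26Km^{-\alpha}$ whenever $\kappa(\alpha)<a$. Since $\kappa(\alpha)\le2\alpha-1$, we may take $\alpha=1$ for $B<\pi/2$, and any $\alpha\in(1/2,1)$ for $B=\pi/2$. For the lower bound in (i), take $r=1$ and $d=64m$. Then $D_1=d$, and concavity of $\tanh$ on $[0,\infty)$ gives
\[
 c_1=\sqrt d\,\E[t\tanh(Bt)]\ge\sqrt d\,\tanh(B)\,\E t^2=\tanh(B)/\sqrt d.
\]
Theorem~\ref{thm:lower} yields $R_m(B)\ge2^{-53}\tanh(B)/m$.

Appendix~\ref{app:exponents} proves (iii) and the inequalities $1/2<\alpha_-\le\alpha_+<1$. By the definition of $\alpha_-$, we have $\kappa(\alpha_-)\le a$. For $1/2<\alpha<\alpha_-$, convexity of $\sinh$ gives $\kappa(\alpha)\le\frac{2\alpha-1}{2\alpha_--1}a<a$. This proves the upper bound in (ii).

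For the lower bound, fix $\beta>0$ and write
\[
 H=\int_0^\beta2y_s\,ds=(1+\beta)\ln(1+\beta)-\beta\ln\beta,\qquad
 I=\int_0^\beta\ell(y_s)\,ds.
\]
Let $r$ be the largest odd integer at most $\beta(d-3)$. Stirling's formula gives $\ln D_r\ge dH-o(d)$. We can thus arrange $D_r\ge64m$ with $d=(1+o(1))(\ln m)/H$. Lemma~\ref{lem:coeff} gives $|c_r|\ge m^{-I/H-o(1)}$, and Theorem~\ref{thm:lower} gives $R_m(B)\ge m^{-1/2-I/H-o(1)}$. Take the infimum over $\beta$.
\end{proof}

The remaining gap is small: numerical evaluation at $B=\pi$ gives $\alpha_-\approx0.83$ and $\alpha_+\approx0.85$. For scale, Cohen reports logit radii above $24$ for all heads of two open language models \citep{cohen2026}. At such radii, no key-blind audit has a dimension-free guarantee of order $m^{-0.56}$. This restricts guarantees based on the radius alone. It does not assert that those models contain the hard instances.

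\section{Reusable Audits from Row Normalizers}

A monitored layer has already been executed when it is audited, and FlashAttention-2 produces $\ln Z_u$ for each row \citep{dao2023}. We now let the audit depend on these numbers. Appendix~\ref{app:normalizers} proves the required factorization.

\begin{lemma}[Factorization with known normalizers]
\label{lem:known}
Given finitely many queries $\norm{q_u}\le B$ and numbers $Z_u>0$, put $f_k(u)=e^{q_u\cdot k}/Z_u$. There are an admissible $\Gamma$ and a probability vector $\omega$ such that, for every $\norm k\le1$, the vector $f_k$ has cost at most $e^B\,\omega\cdot f_k$ under $\Gamma$.
\end{lemma}

Cost dominates every coordinate. Summing over keys thus gives $\sum_{j\in\mathcal D}\max_uA_u(\{j\})\le e^B$, the total-sensitivity scale found by Chen et al.\ for unrestricted similarities \citep{chen2026}. That consequence controls the variance of independent samples. The common matrix $\Gamma$ is what allows all columns to be balanced at once.

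\begin{theorem}[Optimal reusable audit]
\label{thm:known}
There is an $m$-row audit, depending only on the population and $(Z_u)$, such that for all keys with these normalizers and all $\delta\in(0,1)$,
\begin{equation}
 \max_{E\subseteq\mathcal D}|\widehat\eta(E)-\eta(E)|\le\frac{13e^B}m\sqrt{2\ln(2/\delta)}
 \label{eq:uniform}
\end{equation}
with probability at least $1-\delta$. Conversely, for every $B$ and $m$, there are a population and keys such that every $w$ with at most $m$ nonzero entries satisfies
\[
 \max_{E\subseteq\mathcal D}|\widehat\eta(E)-\eta(E)|\ge\frac{e^B-1}{4(2m+e^B-1)}.
\]
\end{theorem}
\begin{proof}
Run Algorithm 1, giving each observer its Gram vector from Lemma~\ref{lem:known} in every list. For $j\in\mathcal D$, let $X_j$ be the error on $\{j\}$. By Lemma~\ref{lem:halving} with $\alpha=1$, it is $\sigma_j$-subgaussian with $\sigma_j=13e^B(\omega\cdot f_{k_j})/m$. Each row has mass at most one on $\mathcal D$, so $\sigma=\sum_j\sigma_j\le13e^B/m$. For $t\ge0$, convexity gives
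\[
 \E\exp\Bigl(\frac t\sigma\sum_j|X_j|\Bigr)
 \le\sum_j\frac{\sigma_j}\sigma\,\E e^{t|X_j|/\sigma_j}\le2e^{t^2/2}.
\]
The error on every $E$ is at most $\sum_j|X_j|$, so Markov's inequality proves~\eqref{eq:uniform}.

For the converse, let $d=T_u=|\mathcal U|=2m$, $q_u=Be_u$, and $k_j=e_j$, with $\nu$ uniform. Put $\rho=(e^B-1)/(2m+e^B-1)$. Row $u$ is a mixture of the point mass at $u$, with weight $\rho$, and the uniform distribution. Let $W$ be an $m$-set containing the support of $w$, and put $s=\sum_uw_u$. The signed errors on $W$ and its complement have sum $s-1$ and difference $\rho s$. If both are at most $b$ in absolute value, then $\rho(1-2b)\le2b$. Hence $b\ge\rho/4$.
\end{proof}

For $B\ge1$, $b\le1/8$, and fixed confidence, the optimal number of rows for uniform accuracy $b$ is therefore $\Theta(e^B/b)$. The lower bound allows full knowledge of the keys, so the normalizers already achieve the best worst-case order. Because~\eqref{eq:uniform} covers all removal sets, a proposal can be revised any number of times after the audit has been read. This supplies the uniform-convergence argument called for in \citep[Section~5]{entro}. The bound has no dimension factor, in contrast with the $\sqrt d\,e^B/b$ lower bound for key--value coresets \citep{liberty2026}.

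\section{Scope and Open Questions}

We determine the threshold, the first-order behavior above it, and the order of the gain at large radius. We do not determine the exact exponent for $B>\pi/2$, or whether a subpolynomial loss occurs at $B=\pi/2$.

The lower bounds concern weighted averages of observer rows, the form of estimate used in \citep{entro}. They do not cover estimators that fit a model to the observed masses; in~\eqref{eq:two-key}, $d$ generic rows determine $k$. The dimension in Theorem~\ref{thm:main} also grows with $m$, and faster rates in a fixed dimension are not excluded.

The upper bounds count evaluated rows. The matrices used by Algorithm 1 come from compactness and duality, and we do not bound the cost of finding them. The constant $K$ in our proof is doubly exponential in $B$, so Corollary~\ref{cor:upper} is an asymptotic result. The factor $e^B$ in Theorem~\ref{thm:known} is necessary, but at large radius it can exceed the number of available observers. Finally, all statements concern attention mass under $\nu$. Conclusions about model outputs need further assumptions, such as those in \citep[Section~6]{entro}.

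\section{Conclusion}

How far an observer audit can improve on independent sampling depends on what is known about the softmax denominator. With the queries alone, error $O(1/m)$ is attainable below logit radius $\pi/2$ and impossible above it. At large radius, the square-root exponent is optimal up to $\Theta(1/B)$. With the row normalizers, error $O(e^B/m)$ is attainable for all removal sets at once, and this order is optimal.

\appendix
\section{Proof of the Spherical Coefficient Bound}
\label{app:coeff}

\subsection{The poles contribute with one sign}

Put $d'=d-3$. The Gegenbauer recurrence \citep{dai2013} is
\[
 tp_j=b_{j+1}p_{j+1}+b_jp_{j-1},\qquad
 b_j^2=\frac{j(j+d')}{(2j+d')^2-1}=\frac14\Bigl(1-\frac{d'^2-1}{(2j+d')^2-1}\Bigr).
\]
Thus $b_j>0$ is nondecreasing in $j\ge1$, and $1/d\le b_j^2\le1$.

For $x>0$, let $g_j(x)=i^j\,\E[p_j(t)/(x+it)]$. These numbers are real by parity and square-summable by Bessel's inequality. Also $g_0(x)\ge x/(1+x^2)$. For $j\ge1$, the recurrence and $\E p_j=0$ give
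\begin{equation}
 b_jg_{j-1}=xg_j+b_{j+1}g_{j+1}.
 \label{eq:recurrence}
\end{equation}
Multiply by $g_j$ and sum over $j\ge r$ to obtain $b_rg_{r-1}g_r=x\sum_{j\ge r}g_j^2$. The right side is positive because $1/(x+it)$ is not a polynomial. By induction, every $g_j(x)$ is positive.

For odd $r$, parity gives $g_r(x)=i^{r-1}\E[p_r(t)\,t/(x^2+t^2)]$. The partial-fraction expansion
\[
 \tanh(Bt)=\frac2B\sum_{l\ge0}\frac t{t^2+(2l+1)^2a^2}
\]
converges uniformly on $[-1,1]$. Therefore
\begin{equation}
 |c_r|=\frac2B\sum_{l\ge0}g_r((2l+1)a)\ge\frac2B\,g_r(a).
 \label{eq:first-pole}
\end{equation}

\subsection{The nearest pole}

Fix $x=a$ and set $u_j=b_jg_j/g_{j-1}$. Equation~\eqref{eq:recurrence} becomes $u_j=b_j^2/(a+u_{j+1})$. Let $u_j^*$ be the positive solution of $u_j^*=b_j^2/(a+u_j^*)$. It is nondecreasing in $j$, and
\[
 u_j^*=b_j\exp\bigl(-\arsinh(a/(2b_j))\bigr).
\]
All $u_j$ and $u_j^*$ lie between $1/(d(a+1/a))$ and $1/a$. Their logarithms thus lie in an interval of length $\Lambda=\ln(d(1+a^{-2}))$. On this interval, $v\mapsto\ln(a+e^v)$ has slope at most $1/(1+a^2)$. With $\Delta_j=|\ln(u_j/u_j^*)|$, it follows that
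\[
 (1+a^2)\Delta_j\le|\ln(u_{j+1}/u_j^*)|\le\Delta_{j+1}+\ln(u_{j+1}^*/u_j^*).
\]
Summing over $1\le j\le r$ gives $\sum_{j\le r}\Delta_j\le2\Lambda/a^2$. Since $g_r=g_0\prod_{j\le r}(u_j/b_j)$,
\[
 \ln g_r\ge\ln g_0-\sum_{j\le r}\arsinh\frac a{2b_j}-\frac{2\Lambda}{a^2}.
\]
The identity
\begin{equation}
 \cosh y_s=\frac{1+2s}{2\sqrt{s(1+s)}}
 \label{eq:cosh}
\end{equation}
shows that $1/(2b_j)\le\cosh y_{j/d'}$. As $\ell(y_s)$ decreases in $s$, the last sum is at most $d'\int_0^{r/d'}\ell(y_s)\,ds$. Together with~\eqref{eq:first-pole}, this proves Lemma~\ref{lem:coeff}.

\section{Estimates for the Exponents}
\label{app:exponents}

Here $a=e^{-\varepsilon}<1$. Since $\sinh(ay)\le a\sinh y\le a\cosh y$, we have $\ell(y)\ge ay$, and so $\alpha_->1/2$. A ratio of integrals is at least the infimum of the pointwise ratios, so $\alpha_-\le\alpha_+$.

The identity $e^\ell=2a\cosh y+e^{-\ell}$ implies $e^{-\ell}\le e^{-y}/a$. Multiplying the identity by $e^{-y}/a$ gives
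\begin{equation}
 \ln(1+e^{-2y})\le\ell(y)-y+\varepsilon\le(1+a^{-2})e^{-2y}.
 \label{eq:critical}
\end{equation}
In particular $y-\ell(y)\le\varepsilon$, and $y>\ell(y)$ forces $e^{-2y}<e^\varepsilon-1$. For $\varepsilon<\ln2$, therefore,
\[
 1-\alpha_-=\sup_{y>0}\frac{y-\ell(y)}{2y}\le\frac\varepsilon{\ln(1/(e^\varepsilon-1))}.
\]
Next, $e^{-2y_s}\le s$ and $\int_0^\beta2y_s\,ds\le\beta(1+\ln(1+1/\beta))$. The right inequality in~\eqref{eq:critical} gives
\[
 1-\alpha_+\ge\frac{\varepsilon-(1+a^{-2})\beta/2}{1+\ln(1+1/\beta)}
\]
whenever the numerator is positive. Small $\beta$ proves $\alpha_+<1$ for every $B>\pi/2$. Taking $\beta=\varepsilon/\ln(1/\varepsilon)$ as $\varepsilon\downarrow0$ proves the asymptotic formula for both exponents.

For the bound at large radius, use $\ell(y)\le a\cosh y$. By~\eqref{eq:cosh}, $\int_0^\beta\cosh y_s\,ds=\sqrt{\beta(1+\beta)}$. The choice $\beta=1/3$ gives
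\[
 \alpha_+-\frac12\le\frac{2a}{4\ln4-3\ln3}<\frac{1.40}B.
\]
Finally, $\sinh(\theta y)/(\theta\cosh y)\le y\cosh(\theta y)/\cosh y$. As $\theta\downarrow0$, the right side converges uniformly to $y/\cosh y$, whose maximum is $0.6627\ldots$. For small $a$, the value $\theta=a/0.665$ thus satisfies $\theta y\le\ell(y)$ for all $y>0$. Hence $\alpha_--1/2\ge\theta/2>1.18/B$.

\section{Proof of the Factorization with Known Normalizers}
\label{app:normalizers}

\subsection{A trace-norm estimate}

Let $P_{uj}=\xi_u\chi_je^{q_u\cdot k_j}$, with all $\xi_u,\chi_j>0$, $\norm{q_u}\le B$, and $\norm{k_j}\le1$. We claim that
\begin{equation}
 \norm P_{S_1}\le e^B\norm P.
 \label{eq:trace}
\end{equation}
Take a reduced singular value decomposition $P=U\Sigma V^\top$. Let $\pi$ and $\pi'$ be the diagonals of $U\Sigma U^\top$ and $V\Sigma V^\top$, divided by $\tr\Sigma$. Both are strictly positive probability vectors. For real vectors $s,t$, the function
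\[
 G(\tau)=\ln\norm{\diag(e^{\tau s})P\diag(e^{\tau t})}_{S_1}
\]
is convex by the three-lines theorem. Near zero it is at least $\ln\sum_{u,j}(UV^\top)_{uj}P_{uj}e^{\tau(s_u+t_j)}$. This minorant equals $G$ at zero and has derivative $\pi\cdot s+\pi'\cdot t$ there. Hence
\begin{equation}
 G(1)\ge G(0)+\pi\cdot s+\pi'\cdot t.
 \label{eq:tangent}
\end{equation}

Put $x_u=(q_u-\E_\pi q)/\sqrt B$ and $y_j=\sqrt B(k_j-\E_{\pi'}k)$. These vectors have mean zero and mean squared norm at most $B$. Centering changes only row and column factors, so there are real vectors $g,h$ with
\[
 P_{uj}=\sqrt{\pi_u\pi'_j}\,e^{g_u+h_j+x_u\cdot y_j}.
\]
Choose $s_u=-g_u-\norm{x_u}^2/2$ and $t_j=-h_j-\norm{y_j}^2/2$. The matrix at $\tau=1$ has entries $\sqrt{\pi_u\pi'_j}$ times inner products of unit feature vectors, so $G(1)\le0$ by~\eqref{eq:duality}. Then~\eqref{eq:tangent} gives $\norm P_{S_1}\le e^{B+\pi\cdot g+\pi'\cdot h}$. By Jensen's inequality,
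\[
 \norm P\ge\sum_{u,j}\sqrt{\pi_u\pi'_j}\,P_{uj}\ge e^{\pi\cdot g+\pi'\cdot h},
\]
which proves~\eqref{eq:trace}.

\subsection{One matrix for all keys}

The pairs $(\Gamma,\omega)$ in Lemma~\ref{lem:known} form a compact set, and each cost condition is closed. It suffices to treat finitely many keys $k_j$, with $e^B$ replaced by an arbitrary $L>e^B$.

For $\Gamma\succ0$, the least cost of $f\ne0$ is $|f|_\Gamma=(f^\top\Gamma^{-1}f)^{1/2}$. This is convex in $\Gamma$, because $|f|_\Gamma^{-2}=\min_{x\cdot f=1}x^\top\Gamma x$ is positive and concave. Suppose that no $\Gamma\succ0$ and probability vector $\omega$ satisfy all the strict inequalities $\Gamma_{uu}<1$ and $|f_{k_j}|_\Gamma<L\,\omega\cdot f_{k_j}$. By the convex theorem of alternatives \citep{fan1957}, there are $\lambda_u,\beta_j\ge0$, not all zero, such that
\begin{equation}
 \sum_u\lambda_u(\Gamma_{uu}-1)+\sum_j\beta_j\bigl(|f_{k_j}|_\Gamma-L\,\omega\cdot f_{k_j}\bigr)\ge0
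 \label{eq:alternative}
\end{equation}
for all such $\Gamma$ and $\omega$. Taking $\Gamma=I/2$ shows that $\beta\ne0$. Discard the indices with $\beta_j=0$. Rescale the multipliers so that the matrix $A$ with columns $A_j=\beta_jf_{k_j}$ has largest row sum one. Let $\omega$ be the point mass at a row attaining this sum.

Write $\lambda$ as a nonnegative multiple of a probability vector $\rho^0$. For $\theta\in(0,1)$, define
\[
 \rho_u=(1-\theta)\rho^0_u+\frac\theta{|\mathcal U|},\qquad \mu=A^\top\rho,\qquad
 P=\diag(\rho)^{1/2}A\diag(\mu)^{-1/2}.
\]
Since the row sums of $A$ are at most one, $\sum_j\mu_j\le1$ and $(\sum_jA_{uj}v_j/\sqrt{\mu_j})^2\le\sum_jA_{uj}v_j^2/\mu_j$. Averaging the latter under $\rho$ gives $\norm P\le1$. Thus $\norm P_{S_1}\le e^B$ by~\eqref{eq:trace}. Set
\[
 M=(PP^\top)^{1/2}+\theta I,\qquad \tau=\frac{\tr M}{1-\theta},\qquad
 \Gamma=\frac1\tau\diag(\rho)^{-1/2}M\diag(\rho)^{-1/2}.
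\]
Then $\sum_u\rho_u\Gamma_{uu}=1-\theta$, so $\sum_u\rho^0_u\Gamma_{uu}\le1$ and the first sum in~\eqref{eq:alternative} is nonpositive. By~\eqref{eq:alternative} and Cauchy--Schwarz,
\[
 L^2\le\Bigl(\sum_j|A_j|_\Gamma\Bigr)^2\le\sum_j\frac{|A_j|_\Gamma^2}{\mu_j}
 =\tau\tr(M^{-1}PP^\top)\le\frac{e^B+\theta|\mathcal U|}{1-\theta}\,e^B.
\]
Letting $\theta\downarrow0$ contradicts $L>e^B$. This proves Lemma~\ref{lem:known}.

\end{document}
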